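# Optimal Labelwise Inference for Extreme Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how labelwise inference should be carried out on a label tree and what it must cost. The task, introduced with the XReg regressor, is to find the $k$ best of $M$ test points for each of $L$ labels. No guarantee or lower bound was given for it. The paper proposes XQuota, which keeps at every node a number of points proportional to the number of labels below it. Suppose that scores evolve down the tree by any monotone Markov rule. Then XQuota, which does not know the rule, matches every adaptive algorithm that does, at all ranks simultaneously and on all but a $\delta$ fraction of the labels. Its overhead is $H/\delta$ on a tree of height $H$, and this order cannot be improved in general.

The optimal cost is then characterized up to polylogarithmic factors. For homogeneous trees, the best recall attainable with $Q$ node evaluations is
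$$1-\exp\Big(-\frac{2\ln(Q/M)\,\ln(Q/kL)}{V}\Big),$$
up to polylogarithmic factors in $Q$ and a vanishing error, where $V=\Theta(\log L)$ is explicit. Hence, when $M\approx kL$, constant recall needs $\exp(\Theta(\sqrt{\log L}))$ evaluations per point. This holds even with perfect regressors and one positive label per point.

## 1 Introduction

**Objective**: This paper asks how many node regressors must be evaluated to find the most relevant test points for every label, and which algorithm attains that number.

**Labelwise inference**: A label tree is designed to take a point and return labels. Dynamic search advertising needs the opposite, since every query (label) must receive its best ads (points). Prabhu, Kusupati, Gupta and Varma [13] addressed this in XReg by sending all test points down the tree together and keeping the highest scoring ones at each node. The fraction kept is $F$ times the fraction of training points relevant to the node. The method takes $O(F\log^2L)$ time per point and raised query coverage on Bing by 27%. Their regret theorem, however, covers only pointwise inference. Three questions remained:

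- Can an algorithm that backtracks, or adapts its effort to what it sees, do much better than one top-down sweep?
- Is training frequency the right way to divide the effort among nodes?
- Does polylogarithmic time per point suffice to find the best points?

**Universal optimality**: For monotone Markov scores, the answer to the first question is no. A single sweep stochastically dominates every adaptive algorithm that respects the same per-node quotas. The answer to the second is also no. Frequency quotas can need quadratic time on easy instances, whereas quotas proportional to label counts compete with every algorithm on every such model. The comparison holds for all $k$ and all monotone metrics at once.

**The cost law**: The answer to the third question depends on the shape of the problem. On homogeneous trees, constant recall at cost $(M+kL)\,\mathrm{polylog}\,L$ is possible exactly when $|\ln(M/kL)|=\Omega(\log L/\log\log L)$. The balanced case is therefore the hard one. It is also the case met in advertising: the DSA-1M dataset of [13] has 2.1 million test points and 1.45 million labels.

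**Scope**: The results concern one tree whose regressors are accessed by evaluation. Theorem 4.1 holds for arbitrary scores. The other theorems use a stochastic model, and Section 4.4 shows that some such assumption is necessary. No experiments are reported.

**Contributions**: This paper (a) proves that one model-free algorithm is optimal for labelwise inference up to a factor $H/\delta$; (b) proves that this factor is necessary, up to a further logarithm on binary trees; and (c) characterizes the optimal cost and evaluates it in closed form for homogeneous trees.

## 2 Related Work

**Label trees**: XReg extends Parabel [12]. Regret bounds [17], the cost of threshold search [4] and training for beam search [18] have been studied for pointwise prediction. Macro-at-$k$ methods [14] serve rare labels but still choose $k$ labels per point. The closest work is the labelwise algorithm of [13]. XQuota takes its sweep from there and changes only the quotas. I know of no earlier optimality theorem or lower bound for this task.

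**Instance optimality & cascades**: The certificate argument in Theorem 4.1(a) follows those for A* [5] and the threshold algorithm [7]. Along one path of a balanced binary tree, XQuota is a ranking cascade [16] with the schedule of successive halving [9]. Here $L$ such cascades share their early stages, and a competitor may move effort between them.

**Search in random trees**: Finding one good leaf of one random tree was studied in [10, 2, 11, 1]. Labelwise inference instead seeks the best of $M$ random trees at every leaf. The converse in Theorem 5.1 uses a first-moment bound on unexplored subtrees, as in [1], and its form is modelled on information-spectrum bounds [15]. Monotone couplings for selection performed one generation at a time appear in [3]. Theorem 4.2 must also handle competitors that return to a node after exploring below it.

## 3 Labelwise Cost and Metrics

**Notation**: The leaves of a rooted tree are the $L$ labels. The *path* of a label consists of its internal ancestors, of which there are at most $H$. Labels have positive weights $\pi(l)$ summing to one, uniform unless traffic weights are preferred. The number and the total weight of the labels below node $n$ are $L_n$ and $\pi(n)$. An *antichain* is a set of nodes none of which lies below another.

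Test point $i\in\{1,\dots,M\}$ has a score $g(i,n)\in[0,1]$ at node $n$, nonincreasing from root to leaf. In XReg it is the product of the regressor outputs on the way to $n$.

**Algorithms & cost**: Root scores are given. Once $g(i,n)$ has been revealed, an algorithm may *expand* $(i,n)$, which reveals the scores of $i$ at the children of $n$. Algorithms may be adaptive and randomized. The *cost* is the largest number of expansions in any run. Each label receives the $k$ best points whose scores at that label were revealed. An algorithm that evaluates regressors out of top-down order can be simulated at $H$ times its cost.

**Score models**: In a *monotone model*, each internal node has a measurable map $\Phi_n$, and
$$\big(g(i,c)\big)_{c\text{ child of }n}=\Phi_n\big(g(i,n),U_{i,n}\big).$$
The *seeds* $U_{i,n}$ are independent uniform variables, independent of the root scores. Each coordinate of $\Phi_n$ is nondecreasing in its first argument. The maps may differ arbitrarily between nodes, and sibling scores may be dependent.

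A *product model* is the case $\Phi_n(x,u)=x\,z_n(u)$. For example, XReg with standard Gaussian features is a product model when the weight vectors used at different internal nodes are orthogonal.

**Metrics**: One run *dominates* another at label $l$ if it reveals at least as many scores there and, for every $j$, its $j$th largest is at least the other's. A *monotone metric* has the form $\sum_l\pi(l)f_l$, where $f_l\in[0,1]$ is a function of the revealed scores at $l$ that respects this order.

Examples are the labelwise weighted precision WP-l@$k$ of [13] computed on scores, and *coverage*, the weight of labels with a revealed score above a given threshold. Expected WP-l@$k$ on true relevances is also of this form if each relevance has, given all scores, a conditional mean that is a nondecreasing function of its own score.

When there are no ties, the *winners* of a label are its $k$ best points. *Recall* is the expected $\pi$-weighted fraction of winners returned.

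## 4 XQuota: Labelwise Search with Label Quotas

This section presents the algorithm and its optimality. All proofs are in Appendix A.

### 4.1 Quota Allocation

*Quota search* with integer quotas $b(n)$ works as follows.

1. Visit the internal nodes, parents first.
2. At node $n$, expand the $b(n)$ highest scoring points revealed there, or all of them if there are fewer. Break ties by index.
3. Return the $k$ best revealed points of each label.

XReg uses $b(n)=\lceil FM\cdot\mathrm{frac}(n)\rceil$, where $\mathrm{frac}(n)$ is a training frequency. **XQuota** with width $B$ uses
$$b(n)=\lfloor B\,\pi(n)\rfloor .$$
It needs no training statistics, and its cost is at most $B\sum_n\pi(n)\le BH$.

### 4.2 Arbitrary Scores

A run *certifies* a label if it returns $k$ points that are strictly better than all others in every score table consistent with what it has seen.

**Theorem 4.1.** *Fix any scores and $\delta,\epsilon\in(0,1)$.*

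*(a) If some run certifies a set of labels with $Q$ expansions, then XQuota with $B=Q/\delta$ returns the exact top $k$ for all of them, apart from labels of total weight at most $\delta$.*

*(b) Suppose $\sum_{n\in A}g(i,n)\le s$ for every point $i$ and antichain $A$. Then, apart from labels of total weight at most $\delta$, XQuota with $B=Ms/(\epsilon\delta)$ reveals every label score that is at least $\epsilon$.*

The hypothesis of (b) holds if points have at most $s$ positive labels and $g(i,n)$ is the probability of a positive label below $n$. With $s,H=O(\log L)$, it gives additive error $\epsilon$ at cost $O(\log^2L/(\epsilon\delta))$ per point. Threshold search has a similar guarantee [4]. Neither says anything about labels whose best click probability is below $\epsilon$. The remaining results cover those labels too.

### 4.3 Universal Optimality

**Theorem 4.2.** *Fix any tree, any monotone model and any algorithm $\mathcal A$, which may be designed for that model.*

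*(a) For any quotas $b$, a run of $\mathcal A$ and a run of quota search can be coupled so that, almost surely, quota search dominates at every label on whose path $\mathcal A$ makes at most $b(n)$ expansions at each node $n$.*

*(b) If $\mathcal A$ has cost at most $Q$, then XQuota with $B=Q/\delta$ has cost at most $HQ/\delta$. Under this coupling it almost surely dominates $\mathcal A$ on labels of total weight at least $1-\delta$. Its expected value in every monotone metric is therefore at least that of $\mathcal A$ minus $\delta$.*

Part (a) shows that the sweep of [13] is exactly optimal for its quotas. Frequency quotas do not have property (b). In the next lemma $\mathrm{frac}(n)=\mathbb E\,g(1,n)$, its population value for calibrated scores.

**Lemma 4.3.** *There are product models with $M=L$ in which XQuota attains expected coverage $3/4$ at cost $O(L\log^2L)$, while frequency quotas need cost at least $L^2/16$ to do so, whatever the value of $F$.*

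### 4.4 The Price of Universality

**Theorem 4.4.** *Take the complete $d$-ary tree of height $H$ with uniform weights, and let $1/H\le\delta\le1/8$. Put $\lambda=\log_d(H/8\delta)$. Let $R\ge1$ be an integer, $M\ge RL$ and $Q=64\,\delta RL(\lambda+5)$.*

*There are a finite family of product models and a coverage threshold with the following property. If one algorithm comes within $\delta$ of the best expected coverage attainable at cost $Q$ in every model of the family, then its cost exceeds*
$$\frac{H}{512\,\delta\,(\lambda+5)}\;Q .$$

The overhead $H/\delta$ is thus optimal up to a constant when $d\ge H/\delta$. On binary trees it is optimal up to a factor $O(\log(H/\delta))$.

Monotonicity cannot simply be dropped. On a binary tree, give the points distinct root scores and copy them down to the last internal level. Let each node of that level pass on one secret, uniformly chosen score and send the others to zero. An informed algorithm covers every label at cost at most $LH$. An uninformed one faces $L/2$ independent unordered searches and needs $\Omega(ML)$ expansions to cover half the labels.

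## 5 The Cost of Labelwise Inference

### 5.1 General Monotone Models

Assume that the root scores are i.i.d. (possibly constant), that every label score has an atomless law, and that $k\le M$. Let $G_n(x)=\mathbb P(g(1,n)\ge x)$, so that $MG_n(x)$ is the expected number of points scoring at least $x$ at $n$. Define the *load* of a pair $(i,l)$ as
$$W(i,l)=\max_{n\text{ on the path of }l}\frac{M\,G_n(g(i,n))}{\pi(n)} .$$
Let $W^*$ be the load of a uniformly chosen winner of a label drawn from $\pi$.

**Theorem 5.1.** *For all $w>0$ and $\epsilon\in(0,1)$:*

*(a) XQuota with $B=wH/\epsilon$ has cost at most $wH^2/\epsilon$ and recall at least $\mathbb P(W^*\le w)-\epsilon$.*

*(b) Every algorithm of cost at most $Q$ has recall at most $\mathbb P(W^*\le w)+\epsilon+Q/(\epsilon w)$.*

The optimal curve of recall against cost is therefore the distribution function of $W^*$, up to $2\epsilon$ in recall and a factor polynomial in $H/\epsilon$ in cost.

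### 5.2 Homogeneous Trees

A *homogeneous model* is a product model on the complete binary tree with $L=2^H$, uniform weights and root scores $1$. Each edge factor is distributed as $a_ez$. Here $z$ has one fixed atomless law on $(0,1]$, and the constants $a_e\in(0,1]$ are arbitrary, so label frequencies may be highly skewed.

Let $\psi(\theta)=\ln\mathbb E z^\theta$ and $\ln_+=\max(\ln,0)$. Define $\theta>0$, $V$ and $\Psi$ by
$$\theta\psi'(\theta)-\psi(\theta)=\frac{\ln(M/k)}H,\qquad V=H\theta^2\psi''(\theta),$$
$$\Psi(Q)=1-\exp\Big(-\frac{2\ln_+(Q/M)\,\ln_+(Q/kL)}{V}\Big).$$

**Theorem 5.2.** *Fix the law of $z$ and constants $0<c<C$, and let $L^c\le M/k\le L^C$. As $H\to\infty$, uniformly in $M$, $k$ and $Q$:*

*(a) XQuota attains recall at least $\Psi(Q)-o(1)$ at cost at most $QH^5$.*

*(b) Every algorithm of cost at most $Q$ has recall at most $\Psi(QH^7)+o(1)$.*

The winner's centred log-score behaves like a Brownian bridge. Affordable points lie above a straight barrier, at distance $\ln(Q/M)$ from the start of the bridge and $\ln(Q/kL)$ from its end. The function $\Psi$ is the probability that the bridge avoids this barrier.

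**Corollary 5.3.** *In the same setting, fix $r\in(0,1)$ and let $Q^*$ be the least cost at which recall $r$ is attainable. Put $\Delta=|\ln(M/kL)|$, and let $u>0$ solve $u(u+\Delta)=\frac V2\ln\frac1{1-r}$.*

*(a) $\ln\big(Q^*/\max(M,kL)\big)=(1+o(1))\,u+O(\ln H)$.*

*(b) $Q^*\le(M+kL)H^{O(1)}$ if and only if $\Delta=\Omega(H/\ln H)$.*

*(c) Let $M=L$. For any algorithm of cost $MH^{O(1)}$, the ratio of the best revealed score to the best score at a random label tends to $0$ in probability.*

For example, let every node split its score in proportions $(z,1-z)$ with $z$ uniform. The scores are then the exact label probabilities of a point with one positive label, so the sparsity assumption of [13] holds. At $M=kL$ one finds $\theta\approx3.31$ and $V\approx0.59\log_2L$. The optimal cost per point is
$$\exp\Big((1+o(1))\sqrt{\tfrac V2\ln\tfrac1{1-r}}\Big).$$

## 6 Conclusions

For monotone Markov scores, one sweep with quotas proportional to label counts is optimal for labelwise inference up to an essentially unavoidable overhead. The cost of the task is governed by the ranks that winners hold on their way down the tree. On homogeneous trees this gives an explicit law, which rules out polylogarithmic time per point when points and labels are comparably many. Ensembles of trees, and the factor $\log(H/\delta)$ left by Theorem 4.4 on binary trees, remain open.

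## A Theorems and Proofs

### A.1 Two combinatorial lemmas

**Lemma A.1.** *Let $q(n)$ be nonnegative integers on the internal nodes whose sum over every antichain is at most $Q$. Call a label overloaded if $q(n)>\lfloor B\pi(n)\rfloor$ at some node of its path. The overloaded labels have total weight at most $Q/B$.*

*Proof.* The topmost offending nodes form an antichain that covers these labels. Since $q(n)$ is an integer, each of these nodes has $\pi(n)<q(n)/B$. Sum over them. ∎

For finite multisets of reals, write $X\preceq Y$ if $\#\{x\in X:x\ge t\}\le\#\{y\in Y:y\ge t\}$ for every $t$. This is the domination order of Section 3. If $X\preceq Y$ and $|X|\le b$, then $X$ is also dominated by the $b$ largest elements of $Y$.

**Lemma A.2.** *Let $X\preceq Y$. Present the elements of $X$ in any order, and match each to the smallest unused element of $Y$ that is at least as large. Then every element is matched.*

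*Proof.* The first element $x$ has a match $y$. By induction it suffices to show $X\setminus\{x\}\preceq Y\setminus\{y\}$. For $t\le x$ both counts fall by one, and for $t>y$ neither changes. For $x<t\le y$, since $Y$ has no element in $[x,y)$,
$$\#\{X\setminus\{x\}\ge t\}\le\#\{X\ge x\}-1\le\#\{Y\ge x\}-1=\#\{Y\setminus\{y\}\ge t\}.\qquad∎$$

### A.2 Proof of Theorem 4.1

Suppose $\#\{i:g(i,n)\ge\tau\}\le b(n)$ at every node on the path of $l$. Then quota search reveals every point with $g(i,l)\ge\tau$, because such a point scores at least $\tau$ along the whole path and is never discarded.

(a) Let $q(n)$ count the run's expansions at $n$. Let $l$ be certified, with $k$th best score $\tau$, and let $n$ lie on its path. Every point $i$ with $g(i,n)\ge\tau$ was expanded at $n$. Otherwise its first unexpanded node on the path has score at least $\tau$, and some consistent table carries that score unchanged to $l$, contradicting certification. Hence $\#\{i:g(i,n)\ge\tau\}\le q(n)$. Apply Lemma A.1.

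(b) Apply Lemma A.1 to $q(n)=\#\{i:g(i,n)\ge\epsilon\}$, whose antichain sums are at most $Ms/\epsilon$. ∎

### A.3 Proof of Theorem 4.2

**The coupling.** Give both runs the same root scores. Give each internal node two independent sequences of uniform seeds, called *slot seeds* and *spare seeds*.

Run quota search, using the $j$th slot seed of $n$ for the $j$th point retained at $n$. This run has the correct law, since the retained points are chosen before the seeds of $n$ are read. Call each retained score, together with its seed, a *slot* of $n$.

Now run $\mathcal A$. When it expands a point of score $x$ at $n$, take the unused slot of $n$ with the smallest score at least $x$, breaking ties by slot number. Answer with $\Phi_n(x,U)$, where $U$ is that slot's seed. If there is no such slot, use the next spare seed.

**The run of $\mathcal A$ has the correct law.** This needs proof, because the slots at a node depend on ancestral seeds that $\mathcal A$ may request later. List the internal nodes as $n_1,n_2,\dots$, parents first. In experiment $j$, nodes $n_1,\dots,n_j$ answer as above and all others use only spare seeds. Experiment $0$ is a true run of $\mathcal A$, and the last experiment is the coupled run.

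To compare experiments $j-1$ and $j$, condition on the root scores, the randomness of $\mathcal A$, and all seeds except those of $n_j$. Node $n_j$ is not a strict ancestor of any of $n_1,\dots,n_j$, so the slot scores at these nodes are now fixed. In both experiments, everything that happens before a request at $n_j$ is therefore the same function of the seeds previously delivered at $n_j$.

In both experiments, that request receives an unused seed of $n_j$ whose index is determined by the seeds previously delivered there. The delivered seeds are thus i.i.d. uniform in both, and the run of $\mathcal A$ has the same law. Induction on $j$ proves the claim.

**Domination.** Let $X_n$ and $Y_n$ be the multisets of scores revealed at $n$ by $\mathcal A$ and by quota search. They are equal at the root. Suppose $X_n\preceq Y_n$ and $\mathcal A$ makes at most $b(n)$ expansions at $n$. The scores it expands there are then dominated by the $b(n)$ largest elements of $Y_n$, which are the slot scores.

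By Lemma A.2, every request, of score $x$ say, received its own slot, of score $y\ge x$. The two share a seed $U$, and $\Phi_n(x,U)\le\Phi_n(y,U)$ coordinatewise. Hence $X_c\preceq Y_c$ for every child $c$. Induction along the path proves (a).

For (b), apply Lemma A.1 to the realized expansion counts of $\mathcal A$. The overloaded labels have weight at most $\delta$, so they contribute at most $\delta$ to any monotone metric. ∎

### A.4 Proof of Lemma 4.3

Take the complete binary tree with $M=L\ge8$, root scores $1$ and coverage threshold $0$. The root gives score $1/2$ to its left child and $1/L$ to its right child. In the left subtree, every node gives half its score to each child. In the right subtree, every node gives its whole score to a uniformly random child and $0$ to the other.

Follow every point along its positive path on the right, and expand one point throughout the left. This costs $O(LH)$ and has expected coverage at least $\frac12+\frac12(1-e^{-2})>0.9$. Theorem 4.2 with $\delta=0.1$ gives the claim for XQuota.

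Frequency quotas keep at most $\lceil F\rceil$ points at the right child, and each covers at most one right label. Coverage $3/4$ thus forces $\lceil F\rceil\ge L/4$, so $F\ge L/8$. Each of the $L/4$ lowest internal nodes on the left then expands $\min(L,\lceil2F\rceil)\ge L/4$ points. ∎

### A.5 Proof of Theorem 4.4

Let $\rho=8\delta/H$, and declare each internal node *live* independently with probability $\rho$. Each outcome defines a model with root scores $1$. An expansion at a live node $n$ is a *hit* with probability $1/(RL_n)$, and then passes the score unchanged to all children. Every other expansion passes half the score to all children. The coverage threshold is $2^{-H}$.

**A single algorithm.** A label is covered only if a hit has been observed on its path. The likelihood factorizes over nodes, and misses only make liveness less likely. So until the first hit at $n$, the posterior probability that $n$ is live is at most $\rho$. Each expansion at $n$ thus produces a first hit with probability at most $\rho/(RL_n)$, and that hit accounts for $L_n$ labels. An algorithm of cost $Q'$ has average coverage at most $\rho Q'/(RL)$.

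**An informed algorithm.** Let $D_m$ be the largest $L_n$ among live nodes $n$ in the subtree of $m$, including $m$ itself, with $D_m=0$ if there are none. Expand points $1,\dots,RD_m$ at each internal node $m$. This respects the top-down order. Every live node then has a hit with probability at least $1-1/e$. When it does, expand one hit point throughout its subtree. The cost is at most
$$K=R\sum_mD_m+\sum_{n\text{ live}}L_n .$$
Since $d^{-\lambda}=\rho$,
$$\mathbb ED_m\le\sum_{j\ge0}L_md^{-j}\min(1,\rho d^j)\le\rho L_m(\lambda+3).$$
As $\sum_mL_m=HL$, this gives $\mathbb EK\le8\delta RL(\lambda+4)$.

Let $Z$ be the fraction of labels below a live node. Because $\rho H\le1$,
$$\mathbb EZ=1-(1-\rho)^H\ge8\delta(1-1/e).$$
Making a node $n$ of depth $t$ live increases $K$ by at most $(t+2)RL_n$. Using $Z\le\sum_{n\text{ live}}L_n/L$ and $1/H\le\delta$,
$$\mathbb E[ZK]\le\rho H\,\mathbb EK+\rho RL\sum_{t\ge0}(t+2)d^{-t}\le\delta^2RL\big(64(\lambda+4)+48\big)\le\delta Q .$$
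Hence $\mathbb E[Z;K>Q]\le\delta$. Running this algorithm in the models with $K\le Q$ gives average coverage at least
$$(1-1/e)\big(8(1-1/e)-1\big)\delta>2\delta .$$

An algorithm that is within $\delta$ of the optimum in every model must therefore have $\rho Q'/(RL)>\delta$. That is, $Q'>RLH/8$, which is the stated bound. ∎

### A.6 Proof of Theorem 5.1

Both parts use the standard inequality $\mathbb P\big(G_n(g(i,n))\le p\big)\le p$.

(a) Let $C_n=\{i:MG_n(g(i,n))\le w\pi(n)\}$. Every member of $C_n$ scores strictly higher at $n$ than every non-member, and $\mathbb E|C_n|\le w\pi(n)$. By Markov's inequality, $|C_n|>b(n)$ has probability at most $w/B=\epsilon/H$. So for each label, with probability at least $1-\epsilon$, every $C_n$ on its path fits within its quota. In that event all its winners of load at most $w$ are returned.

(b) Call $(i,l)$ *strong* if $G_l(g(i,l))\le k/(\epsilon M)$. For fixed $l$, the $M$ values $G_l(g(i,l))$ are independent uniforms, and the $j$th smallest has mean $j/(M+1)$. By Markov's inequality, a random winner fails to be strong with probability at most $\epsilon$.

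For $n$ on the path of $l$, let $h_{n,l}(x)$ be the probability that a point started at $n$ with score $x$ is strong at $l$. This function is nondecreasing because the model is monotone. Therefore
$$G_n(x)\,h_{n,l}(x)\le\mathbb E\,h_{n,l}(g(1,n))\le\frac k{\epsilon M}.$$
Call an expansion at $n$ of a point with score $x$ *heavy* if $MG_n(x)>w\pi(n)$. When it is made, the point's seeds in the subtree of $n$ are independent of the past. Give each pair $(i,l)$ weight $\pi(l)/k$. The conditional expected weight of this point's strong pairs below $n$ is then
$$\sum_{l\text{ below }n}\frac{\pi(l)}k\,h_{n,l}(x)\le\frac{\pi(n)}{\epsilon MG_n(x)}<\frac1{\epsilon w}.$$
Every returned strong winner of load above $w$ lies below a heavy expansion of that point. There are at most $Q$ expansions, so such winners contribute at most $Q/(\epsilon w)$ to recall. All other winners contribute at most $\mathbb P(W^*\le w)+\epsilon$. ∎

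### A.7 A barrier lemma

Two published facts are used.

- *Martingale invariance principle* [8]. Consider a sequence of martingales started at zero and indexed by deterministic time grids. Suppose that the sum of conditional variances up to each time $s\le\bar s$ tends to $s$ in probability, and that the sum of the fourth moments of the increments tends to zero. Then the paths converge weakly to standard Brownian motion on $[0,\bar s]$.
- *Linear barrier* [6]. For $\gamma>0$, standard Brownian motion stays above $-(1+\gamma s)$ for all $s\ge0$ with probability $1-e^{-2\gamma}$.

**Lemma A.3.** *For each $H$, let $x_1,\dots,x_H$ be reals with sum zero. Suppose that $\sigma^2=\frac1H\sum x_t^2$ is bounded away from zero and that $\frac1H\sum x_t^4$ is bounded. Let $T_t$ be their partial sums in a uniformly random order. If $H\to\infty$ and $\min(\alpha,\beta)\to\infty$, then*
$$\mathbb P\Big(T_t\ge-\frac{\alpha(H-t)+\beta t}H\ \text{ for all }0\le t\le H\Big)=1-\exp\Big(-\frac{2\alpha\beta}{\sigma^2H}\Big)+o(1).$$

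*Proof.* Reversing time replaces the numbers by their negatives and swaps $\alpha$ and $\beta$, so assume $\alpha\le\beta$. Passing to subsequences, assume $\gamma_H=\alpha\beta/(\sigma^2H)\to\gamma\in[0,\infty]$.

First let $0<\gamma<\infty$. For $t<H$ put
$$N_t=\frac{H\,T_t}{\alpha(H-t)},\qquad s_t=\frac{\sigma^2Ht}{\alpha^2(H-t)} .$$
The event in the lemma says that $N_t\ge-(1+\gamma_Hs_t)$ for all $t<H$. The $(t+1)$st draw has conditional mean $-T_t/(H-t)$, and
$$N_{t+1}-N_t=\frac H{\alpha(H-t-1)}\Big(T_{t+1}-T_t+\frac{T_t}{H-t}\Big).$$
So $N_t$ is a martingale. If $\sigma_t^2$ is the variance of the numbers not yet drawn, this increment has conditional variance
$$\frac{\sigma_t^2}{\sigma^2}\cdot\frac{H-t}{H-t-1}\,(s_{t+1}-s_t).$$

Fix $\bar s>0$, and let $t_0$ be the first $t$ with $s_t\ge\bar s$. Since $\alpha^2\le\alpha\beta=O(H)$, we have $H-t_0=\Omega(H)$ and $t_0=O(\alpha^2)$, and the grid steps before $t_0$ are $O(\alpha^{-2})$. The undrawn numbers form a sample without replacement of size $\Omega(H)$, so $\mathbb E|\sigma_t^2-\sigma^2|=O(H^{-1/2})$ for $t\le t_0$. The fourth moments of the increments sum to $O(t_0/\alpha^4)\to0$. By the invariance principle, the probability of no crossing up to $t_0$ tends to the corresponding Brownian probability on $[0,\bar s]$.

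A crossing at some $t\ge t_0$ forces $T_t/t<-\beta/H$. The averages $T_t/t$ form a reverse martingale. By Doob's maximal inequality, such a crossing has probability at most
$$\frac{H^2}{\beta^2}\,\mathbb E\Big(\frac{T_{t_0}}{t_0}\Big)^2=\frac{H^2}{\beta^2}\cdot\frac{\sigma^2(H-t_0)}{t_0(H-1)}\le\frac2{\gamma_H^2\,\bar s}.$$
Letting $\bar s\to\infty$ gives the limit $1-e^{-2\gamma}$.

The other cases follow by monotonicity in $\alpha$ and $\beta$. If $\gamma=0$, increase $\beta$ until $\gamma_H$ equals a small constant $\gamma'$, and then let $\gamma'\to0$. If $\gamma=\infty$, decrease the parameters to $\alpha'=\min(\alpha,\sqrt{\gamma'\sigma^2H})$ and $\beta'=\gamma'\sigma^2H/\alpha'$, and then let $\gamma'\to\infty$. ∎

### A.8 Proof of Theorem 5.2

The plan is to find the law of $W^*$ and apply Theorem 5.1. The constants $a_e$ change neither winners nor loads, so take them equal to $1$. Fix a label.

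**Tilting.** Let $X_1,\dots,X_H$ be the log-factors of one point along the label's path. Let $\tilde{\mathbb P}$ be the law under which they are independent, each with density $e^{\theta X-\psi(\theta)}$ relative to its original law.

The function $\theta\psi'-\psi$ is the relative entropy of this one-step tilt. It is continuous, strictly increasing, and tends to $0$ as $\theta\downarrow0$. It tends to infinity with $\theta$, because the tilt concentrates near the top of an atomless law. So $\theta$ is well defined and stays in a compact subset of $(0,\infty)$.

Put $\kappa=\ln(M/k)/H$ and
$$\xi_t=\theta X_t-\psi(\theta)-\kappa,\qquad S_t=\xi_1+\dots+\xi_t,\qquad\Lambda_t=e^{S_t+\kappa t}.$$
Then $\Lambda_t$ is the density of $\tilde{\mathbb P}$ on the first $t$ steps, and it is increasing in the score at depth $t$. Under $\tilde{\mathbb P}$, the $\xi_t$ have mean zero and variance $v=V/H=\Theta(1)$. Each of their moments is uniformly bounded, since $X_t\le0$.

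**The winner's endpoint.** By the Berry–Esseen theorem, under $\tilde{\mathbb P}$ the sum $S_H$ falls in any unit interval with probability $O(H^{-1/2})$. For a large enough constant $K_0$ and $|x|\le\ln H$, it falls in $[x,x+K_0]$ with probability $\Omega(H^{-1/2})$. Hence
$$M\,\mathbb P(S_H\ge x)=k\,\tilde{\mathbb E}\big[e^{-S_H};S_H\ge x\big]=\Theta\big(ke^{-x}/\sqrt H\big)\qquad(|x|\le\ln H).\tag{1}$$
Let $\mathbb P^*$ be the law of the path of a uniformly chosen winner. It satisfies $\mathbb P^*\le(M/k)\,\mathbb P$. By (1) and Chebyshev's inequality, at least $k$ points have $S_H\ge-\ln H$ with probability $1-o(1)$. Using (1) also at $x=\ln H$,
$$\mathbb P^*(|S_H|\le\ln H)=1-o(1).$$
Consequently, for every path event $E$,
$$\mathbb P^*(E)\le o(1)+\tfrac Mk\,\mathbb P(E,\ S_H\ge-\ln H)\le o(1)+H\,\tilde{\mathbb P}(E).\tag{2}$$

**The winner's increments.** Apply fourth-moment bounds to the i.i.d. sums $\sum\xi_t^2$ and $\sum\xi_t^4$. They show that
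$$\Big|\tfrac1H\sum\xi_t^2-v\Big|\le H^{-1/8},\qquad\tfrac1H\sum\xi_t^4\le\tilde{\mathbb E}\xi_1^4+1\tag{3}$$
except with $\tilde{\mathbb P}$-probability $O(H^{-3/2})$. By (2), the bounds (3) hold with $\mathbb P^*$-probability $1-o(1)$.

**The winner's ranks.** Write $G_t$ for $G_n(g(i,n))$ at the path node $n$ of depth $t$. Since $\mathbb E\Lambda_t=1$, Markov's inequality gives $G_t\Lambda_t\le1$.

On $\{|S_t|\le H\}$, the integer $j=\lfloor\ln\Lambda_t\rfloor$ takes at most $2H+2$ values. Therefore
$$\tilde{\mathbb P}\big(G_t\Lambda_t\le H^{-4},\ |S_t|\le H\big)\le\sum_je^{j+1}\,\mathbb P\big(G_t\le H^{-4}e^{-j}\big)=O(H^{-3}).$$
Doob's inequality gives $\tilde{\mathbb P}(\max_t|S_t|>H)\le\tilde{\mathbb E}S_H^4/H^4=O(H^{-2})$. A union bound and (2) now show that, with $\mathbb P^*$-probability $1-o(1)$,
$$H^{-4}\le G_t\Lambda_t\le1\qquad\text{for all }t<H.$$

**The winner's load.** Put $T_t=S_t-\frac tHS_H$ and
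$$\Gamma=\max_{0\le t<H}\Big[\Big(1-\frac tH\Big)\ln M+\frac tH\ln(kL)-T_t\Big].$$
We have $W^*=\max_{t<H}M2^tG_t$ and
$$\ln\frac{M2^t}{\Lambda_t}=\Big(1-\frac tH\Big)\ln M+\frac tH\ln(kL)-S_t .$$
So, with $\mathbb P^*$-probability $1-o(1)$,
$$\Gamma-5\ln H\le\ln W^*\le\Gamma+\ln H.\tag{4}$$

Winning depends on a point's increments only through their sum. Under $\mathbb P^*$, given the multiset of increments, their order is therefore uniform. When (3) holds and $|S_H|\le\ln H$, the numbers $\xi_t-S_H/H$ satisfy the hypotheses of Lemma A.3 with $\sigma^2=v+o(1)$. Take $\alpha=\ln(w/M)$ and $\beta=\ln(w/kL)$. The lemma gives
$$\mathbb P^*(\Gamma\le\ln w)=\Psi(w)+o(1)\qquad\text{for }w\ge H\max(M,kL).\tag{5}$$
The error is uniform, because the lemma holds along every sequence of admissible parameters.

**Part (a).** If $Q\le\max(M,kL)$, then $\Psi(Q)=0$ and there is nothing to prove. Otherwise (4) and (5) give
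$$\mathbb P(W^*\le QH^2)\ge\Psi(QH)-o(1)\ge\Psi(Q)-o(1).$$
Apply Theorem 5.1(a) with $w=QH^2$ and $\epsilon=1/H$. The cost is at most $QH^5$.

**Part (b).** Apply Theorem 5.1(b) with $w=QH$ and $\epsilon=H^{-1/2}$. By (4), recall is at most $\mathbb P^*(\Gamma\le\ln(QH^6))+o(1)$. There are three cases.

- If $QH^6\ge\max(M,kL)$, then (5) at $w=QH^7$ gives the claim.
- If $QH^6<M$, the probability is zero, because $\Gamma\ge\ln M$.
- If $QH^6<kL$, at most $2Q$ label scores are revealed, so recall is at most $2Q/(kL)=o(1)$. ∎

### A.9 Proof of Corollary 5.3

(a) Fix $\eta\in(0,1)$ and put $Q_\pm=\max(M,kL)\,e^{(1\pm\eta)u}$. Then
$$\Psi(Q_+)\ge1-(1-r)^{1+\eta}>r>1-(1-r)^{1-\eta}\ge\Psi(Q_-).$$
Theorem 5.2 gives $H^{-7}Q_-\le Q^*\le H^5Q_+$ for large $H$. Let $\eta\to0$.

(b) Since $V=\Theta(H)$, we have $u=\Theta\big(H/(\Delta+\sqrt H)\big)$. This is $O(\ln H)$ exactly when $\Delta=\Omega(H/\ln H)$.

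(c) Fix $\epsilon,\eta\in(0,1)$ and use (1) with $k=1$. For a large constant $A$, the best point has $S_H\ge-\frac12\ln H-A$ with probability at least $1-\eta$. Any point with at least $\epsilon$ times the best score then has
$$S_H\ge-\tfrac12\ln H-A-\theta\ln(1/\epsilon).$$
By (1), the expected number of points satisfying this inequality is bounded. So there is a constant $k'$ such that, with probability at least $1-2\eta$, every point with at least $\epsilon$ times the best score is among the top $k'$.

Now apply Theorem 5.2(b) with $k'$ in place of $k$. At cost $Q=MH^{O(1)}$ we have $\Psi(QH^7)=O(\ln^2H/H)$, so recall is $o(1)$. The probability that any of the top $k'$ points of a random label is revealed is at most $k'$ times that recall. The ratio in (c) therefore exceeds $\epsilon$ with probability at most $2\eta+o(1)$. ∎
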